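# Learning from Near Misses in Stochastic First-Price Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-price bidder who sees the highest opposing bid after every auction can achieve regret close to $T^{1/3}$ against log-concave competition, and $\sqrt T$ in general. We ask what remains of these rates when she hears only about the auctions that she loses by at most $\rho$. We determine the minimax regret up to logarithmic factors for every $\rho$, both when the opposing bid is then disclosed and when the near miss is merely flagged. For regular log-concave distributions, a one-bit flag of radius $T^{-1/3}$ already yields the rate $T^{1/3}$. For arbitrary distributions, disclosure of near misses yields $\min\{T^{2/3},(T^4/\rho)^{1/7},\sqrt{T/\rho}\}$, and the best flag yields $T^{5/8}$. Reporting the order of magnitude of the losing margin yields $T^{3/5}$, and no rounding of the margin to $T^{o(1)}$ levels improves this exponent. These exponents arise because the bidder must pay to observe the prices lying between her good bids.

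## 1. Introduction

We study a bidder who meets the same market in a long series of first-price auctions, and ask how much she must be told in order to learn quickly. Achddou, Cappé and Garivier (2021) obtained regret $O(T^{1/3+\epsilon})$ under log-concavity and a local regularity condition, assuming that the highest opposing bid is always revealed. Their key observation is that the accuracy of a bid is governed by the increments of the empirical distribution function near the optimum.

This suggests that distant bids need not be disclosed at all. A platform unwilling to publish its clearing prices could inform only the bidders who lost narrowly, or tell them no more than "you were close". We determine what such messages are worth.

**Model.** The horizon $T\ge2$ is known. The values $V_t\in[0,1]$ are i.i.d. with unknown mean $v$. The highest opposing bids $M_t\in[0,1]$ are i.i.d. with unknown distribution function $F$, and independent of the values. The learner bids $B_t\in[0,1]$ and learns whether $M_t\le B_t$. If so, she pays $B_t$, and receives and observes $V_t$. Write
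$$U(b)=(v-b)F(b),\qquad U^*=\max U,\qquad \Delta(b)=U^*-U(b),\qquad R_T=\mathbb E\sum_{t\le T}\Delta(B_t).$$
The maximum is attained at some $b^*\le v$. We call $\Delta(b)\in[0,1]$ the *gap* of $b$.

Given a known radius $\rho\in(0,1]$, round $t$ is a *near miss* if $B_t<M_t\le B_t+\rho$. We consider two disclosure rules.

- **Window:** $M_t$ is revealed after a near miss.
- **Flag:** the learner is told only whether a near miss occurred.

Our lower bounds hold even if the value is known and the rule is applied symmetrically to narrow wins.

**Related Works.** With win/loss feedback alone, the problem resembles posted pricing, where the rates are $T^{2/3}$ in general and $\sqrt T$ for locally quadratic utilities (Kleinberg and Leighton, 2003). Han et al. (2020) obtain $\tilde O(\sqrt T)$ when values are known and every loser sees the winning bid, which is our window with $\rho=1$. Cesa-Bianchi et al. (2024) classify four levels of transparency, allowing $V_t$ and $M_t$ to be dependent, and find the rates $\sqrt T$, $T^{2/3}$ and $T$. Foscari et al. (2026) interpolate between $\sqrt T$ and $T^{2/3}$ when shill bids mask the feedback. Under a monotone hazard rate, the difference between full samples and threshold queries follows from Huang et al. (2018) and Paes Leme et al. (2021).

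For known $v$, a window defines a feedback graph with independence number about $1/\rho$ (Mannor and Shamir, 2011; Alon et al., 2015). That view leads to the rate $\min\{T^{2/3},\sqrt{T/\rho}\}$, which turns out to be suboptimal for $T^{-2/3}\ll\rho\ll T^{-1/5}$.

The closest work in technique is Dai et al. (2026). They measure an interval of mass $p$ to accuracy $\epsilon$ with $\tilde O(p/\epsilon^2+1/\epsilon)$ interval queries. From this they estimate a distribution function, and obtain $\tilde O(\sqrt T)$ regret for a seller offering small menus. Our estimators rest on the same variance principle, which also underlies the local concentration inequality of Achddou et al. The seller of Dai et al. can query any interval at negligible cost. Here the interval is attached to the bid, and moving it costs regret.

**Contributions.** We prove the following minimax rates, each within a factor $O(\log^2T)$.

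| | Arbitrary $F$ | Regular log-concave $F$ |
|---|---|---|
| Window | $\Psi_{\rm win}=\min\{T^{2/3},(T^4/\rho)^{1/7},\sqrt{T/\rho}\}$ | $\Phi_{\rm win}=\min\{\sqrt T,\ T^{1/3}+1/\rho\}$ |
| Flag | $\Psi_{\rm flag}=\min\{T^{2/3},\max\{(T^4/\rho)^{1/7},(T^7\rho^2)^{1/10}\}\}$ | $\Phi_{\rm flag}=\min\{\sqrt T,\ T\rho^2+1/\rho\}$ |

Section 2 shows how to compare bids using near misses. Section 3 treats arbitrary distributions. Section 4 treats log-concave ones, and gives one algorithm for both cases under the window rule. Section 5 considers general roundings of the margin $M_t-B_t$. All proofs are in the appendix.

Throughout, $L=10\log T$, $\epsilon_k=2^{-k}$, and $\lesssim$ hides a universal constant.

## 2. Properties of Near-Miss Feedback

The utility may dip between two good bids, but by no more than their distance. Let $G_g=g\mathbb Z\cap[0,1]$ be the grid of mesh $g$.

**Lemma 1.** *If $a\le b\le z$, then $\Delta(b)\le\max\{\Delta(a),\Delta(z)\}+z-a$. Moreover, $\min_{G_g}\Delta\le g$.*

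Log-concavity removes the dips. The bound in terms of $F(b)$ below is due to Achddou et al. for smooth, strictly log-concave $F$, following Huang et al. We give a proof without smoothness.

**Lemma 2.** *If $F$ is log-concave and $U^*>0$, then $U$ is nondecreasing on $[0,b^*]$ and nonincreasing on $[b^*,1]$, and*
$$\Delta(b)\ge\frac{U^*}4\max\big\{(b-b^*)^2,\ (F(b)-F(b^*))^2\big\}.$$

Our algorithms compare bids through the identity
$$U(b)-U(a)=(v-b)\big(F(b)-F(a)\big)-(b-a)F(a).\tag{1}$$
The increment of $F$ is measured by moving the window across $[a,b]$.

**Algorithm 1 (Survey).** The input is a set $A$ of at most $2T+1$ bids and an accuracy $\epsilon\le1$. Let $a=\min A$, $z=\max A$ and $w=z-a$. If $w=0$, return $\hat I(a)=0$.

A *sweep* bids $a+j\rho$ for $0\le j<\lceil w/\rho\rceil$, and then bids $z$. Let $Z(b)$ count the near misses with $M_t\le b$ in a sweep, leaving out its last round. After $n$ sweeps, let $\bar Z_n(b)$ be the average of $Z(b)$, let $\hat q_n$ be the frequency of wins at $a$, and let $\hat v_n$ be the mean value observed at $z$ (zero if there is none). Stop at the first $n$ such that
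$$n\epsilon^2\ge64L\big(\bar Z_n(z)+w+\epsilon\big),$$
and return $\hat I(b)=(\hat v_n-b)\bar Z_n(b)-(b-a)\hat q_n$ for $b\in A$.

A survey can always be run under the window rule. Flags suffice when $A\subset a+\rho\mathbb Z$, since $Z(a+i\rho)$ is the number of flags in the first $i$ rounds of the sweep.

**Lemma 3.** *Let $p=F(z)-F(a)$. With probability at least $1-T^{-3}$, the survey uses at most*
$$129\,L\Big(2+\frac w\rho\Big)\frac{p+w+\epsilon}{\epsilon^2}$$
*rounds and, if it ends within the horizon, $|\hat I(b)-U(b)+U(a)|\le\epsilon$ for all $b\in A$.*

## 3. Arbitrary Bid Distribution

Suppose that $U$ has peaks spaced $s\ge\rho$ apart, to be compared to accuracy $\epsilon$. Evaluating a peak directly costs regret about $1/\epsilon$. Surveying the valley up to the next peak takes about $s^2/(\rho\epsilon^2)$ rounds, each of gap $s$. The two costs balance at $s=(\rho\epsilon)^{1/3}$. Flags have a further limitation, in that they relate only bids that are congruent modulo $\rho$.

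Accordingly, we define a scale and an effective number of arms:
$$s(\epsilon)=\max\{\epsilon,(\rho\epsilon)^{1/3},\rho\},\qquad N_{\rm win}(\epsilon)=\frac1{s(\epsilon)},\qquad N_{\rm flag}(\epsilon)=\frac{\max\{1,\rho/\epsilon\}}{s(\epsilon)}.$$
For either rule, $N$ is continuous and nonincreasing on $(0,1]$, with $1\le N(\epsilon)\le1/\epsilon$. Hence $T\theta^2=N(\theta)$ has a unique solution $\theta\in[T^{-1/2},T^{-1/3}]$. Solving it gives the rate in the table:
$$\Psi=T\theta=N(\theta)/\theta.\tag{2}$$

**Algorithm 2 (SweepElim).** The input is $\theta$ and a grid $G$ partitioned into cells. All of $G$ is initially active. For $k=1,2,\dots$, while $\epsilon_k\ge\theta$:

1. In each cell containing active bids, submit the lowest one, $a$, for $\lceil L/\epsilon_k^2\rceil$ rounds. Let $\hat U(a)$ be the mean payoff.
2. Survey the active bids of each such cell with accuracy $\epsilon_k$, and set $\hat U(b)=\hat U(a)+\hat I(b)$.
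3. Keep active the bids with $\hat U(b)\ge\max\hat U-4\epsilon_k$, the maximum being over all cells.

Afterwards, submit any active bid until the end.

The grid and cells depend on $s=s(\theta)$. If $s=\theta$, take $G_\theta$ with singleton cells. Otherwise let $m=\lceil\rho/\theta\rceil$, and cut $G_{\rho/m}$ by the intervals $[is,(i+1)s)$. Under the flag rule, split each of these cells further into its residue classes modulo $\rho$.

**Theorem 4.** *Under either rule, SweepElim satisfies $R_T\lesssim\Psi\log^2T$ on every instance.*

**Theorem 5.** *Under either rule, every strategy has $R_T\gtrsim\Psi$ on some instance.*

A window thus begins to help at $\rho=T^{-2/3}$, well below the radius $T^{-1/3}$ suggested by its feedback graph. A flag can be too wide as well as too narrow. Its best radius is $T^{-3/8}$, where the rate is $T^{5/8}$.

SweepElim keeps submitting bids that it has already eliminated, and some behavior of this kind is necessary. Call a strategy *$Q$-cautious* if, whenever $U$ is 2-Lipschitz, its expected number of bids of gap at least $\delta$ is at most $Q\delta^{-3}$ for every $\delta>0$. Guarantees of this form, with logarithmic $Q$, underlie the analysis of optimistic continuum-armed algorithms (Kleinberg et al., 2008).

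**Proposition 6.** *Consider the window rule with $\rho=T^{-1/3}$, for which $\Psi=T^{13/21}$. For $T$ large enough and $1\le Q\le T$, every $Q$-cautious strategy has $R_T\gtrsim Q^{-1/10}T^{19/30}$ on some instance.*

Since $19/30>13/21$, caution costs a power of $T$. Lattimore and Szepesvári (2017) found a related failure of optimism in the asymptotics of linear bandits.

## 4. Log-Concave Bid Distribution

When $U$ is unimodal, surveys never cross a valley, and one shrinking interval suffices.

**Algorithm 3 (SweepZoom).** Start from a grid $A_1=G$. In phase $k$, survey $A_k$ with accuracy $\epsilon_k$. Find the lowest and highest $b\in A_k$ with $\hat I(b)\ge\max\hat I-2\epsilon_k$. Let $A_{k+1}$ consist of these bids and all grid points between them. If a single bid remains, submit it until the end.

The *guarded* version, for the window rule, uses $G=G_{1/T}$ and a counter $\Sigma$ that grows by $\epsilon_k$ in each round of the $k$th survey. It switches to a fresh run of SweepElim as soon as

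- (a) some $b\in A_{k+1}$ has $\hat I(b)<\max\hat I-4\epsilon_k$, or
- (b) $\Sigma>L^2\Psi_{\rm win}$.

**Theorem 7.** *Guarded SweepZoom satisfies $R_T\lesssim\Psi_{\rm win}\log^2T$ on every instance. If $F$ is log-concave and $U^*>0$, it also satisfies*
$$R_T\lesssim X:=\Big(\frac{T\log^2T}{U^*}\Big)^{1/3}+\frac{\log^2T}{U^*\rho}.$$

For $\rho\ge T^{-1/3}$, this improves the $T^{1/3+\epsilon}$ bound of Achddou et al., with less feedback and without their local regularity assumption.

To state minimax rates, fix $0<u\le1/4$ and $\Lambda\ge3/2$. Call an instance *regular* if $F$ is log-concave, $U^*\ge u$, and $\Delta(b)\le\Lambda(b-b^*)^2$ for $b\ge b^*$. Assumptions 1 and 2 of Achddou et al. imply regularity for some $u$ and $\Lambda$.

**Theorem 8.** *Under either rule, the minimax regret over regular instances lies between $c\,\Phi$ and $C\,\Phi\log^2T$, where $c>0$ is universal and $C$ depends only on $u$ and $\Lambda$.*

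A flag of radius $T^{-1/3}$ is therefore as good as full disclosure, up to logarithms. No other power of $T$ as a flag radius has this property.

## 5. Rounded Margins

It remains to ask whether a few more flags restore the rate $\sqrt T$ for arbitrary $F$. A *rounding rule* is a finite set $\mathcal D\subset[-1,1]$ containing $0$, possibly depending on $T$. It reveals $\mathbb 1\{M_t\le B_t+d\}$ for every $d\in\mathcal D$.

**Theorem 9.** *Under any rounding rule, every strategy has $R_T\gtrsim T^{3/5}/|\mathcal D|$ on some instance. For $\mathcal D=\{0\}\cup\{2^{-j}:1\le j\le\lceil\log_2T\rceil\}$, some strategy has $R_T\lesssim T^{3/5}\log^5T$ on every instance.*

The optimal exponent is thus $2/3$ with no flag, $5/8$ with one, $3/5$ with the best rounding to $T^{o(1)}$ levels, and $1/2$ with the exact losing margin.

# Supplementary Material

**Outline.** Appendix A proves the lemmas of Section 2. Appendix B sets up the lower bounds for arbitrary distributions. Appendices C, D and E treat Sections 3, 4 and 5.

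**Convention.** An *estimation step* is a survey with $w>0$, or the evaluation of one bid in step 1 of SweepElim. Conditionally on the past, a survey violates Lemma 3 with probability at most $T^{-3}$. By Hoeffding's inequality, an evaluation errs by more than $\epsilon_k$ with probability at most $T^{-3}$. At most $T$ steps are started, so failures add at most 1 to the regret. In the upper bounds we assume that no step fails.

## A. Properties of Near-Miss Feedback

**Proof of Lemma 1.** If $a\le v$, then
$$U(b)=(v-a)F(b)-(b-a)F(b)\ge U(a)-(b-a).$$
If $a>v$, then $U(b)\ge U(z)$, because $U$ is nonincreasing on $[v,1]$.

For the second claim, round $b^*$ up to $g\mathbb Z$ and apply the display with $a=b^*$. If the rounded bid exceeds 1, then $U^*\le1-b^*<g$, and the bid 0 has gap at most $g$. ∎

**Proof of Lemma 2.** The function $U$ is log-concave on $[0,v]$, vanishes at $v$, and is nonincreasing afterwards. This gives unimodality.

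Put $x=(b-b^*)/(v-b^*)$ and $y=F(b)/F(b^*)$, so that $U(b)=U^*(1-x)y$. For small $\alpha>0$, concavity of $\log F$ and optimality of $b^*$ give
$$\alpha\log y\le\log\frac{F(b^*+\alpha(b-b^*))}{F(b^*)}\le-\log(1-\alpha x).$$
Letting $\alpha\to0$ yields $\log y\le x$. Therefore
$$\frac{\Delta(b)}{U^*}\ge1-y+y\log y\qquad\text{and}\qquad\frac{\Delta(b)}{U^*}\ge\min\{1,\ 1-(1-x)e^x\}.$$
The first bound is convex in $y$, has minimum 0 at $y=1$, and has second derivative at least $1/2$ on $(0,2]$. So it is at least $\frac14\min\{(y-1)^2,1\}$.

For the second, $1-(1-x)e^x=x^2\int_0^1te^{tx}dt\ge(1-2/e)x^2$ when $x\ge-1$, and this function is decreasing on $x\le0$. So the second bound is at least $\frac14\min\{x^2,1\}$.

Finally, $|b-b^*|\le\min\{|x|,1\}$ and $|F(b)-F(b^*)|\le\min\{|y-1|,1\}$. ∎

**Proof of Lemma 3.** Let $\beta_n(x)=\sqrt{2xL/n}+L/n$ and $q=F(z)$, and let $q_n$ be the frequency of wins at $z$. The variable $Z(b)$ is a sum of independent Bernoulli variables with total mean $F(b)-F(a)\le p$. The variable $(V_t-v)\mathbb 1\{M_t\le z\}$ is centered, with variance at most $q$. Bernstein's and Hoeffding's inequalities therefore give, for all $n\le T$ and $b\in A$,
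$$|\bar Z_n(b)-F(b)+F(a)|\le\beta_n(p),\qquad|\hat q_n-F(a)|\le\sqrt{L/n},$$
$$|q_n-q|\le\beta_n(q),\qquad q_n|\hat v_n-v|\le\beta_n(q),$$
except with probability $2T(2T+4)e^{-L}\le T^{-3}$.

The last two inequalities imply $q|\hat v_n-v|\le2\beta_n(q)$. As $p\le q$, also $p|\hat v_n-v|\le2\beta_n(p)$. By (1), the error of $\hat I(b)$ is at most $3\beta_n(p)+w\sqrt{L/n}$.

Note that $\beta_n(p)\le p/2+2L/n$. At the stopping time $L/n\le\epsilon/64$, so $p\le2(\bar Z_n(z)+\epsilon)$. The stopping rule then gives $pL/n\le\epsilon^2/32$ and $wL/n\le\epsilon^2/64$. The error is at most $3(\epsilon/4+\epsilon/64)+\epsilon/8<\epsilon$.

If $128L(p+w+\epsilon)/\epsilon^2\le n\le T$, then $\bar Z_n(z)\le2p+\epsilon$ and the stopping condition holds. Each sweep has at most $2+w/\rho$ rounds, which gives the bound on the length. ∎

## B. Preliminary Results for the Lower Bounds

Take $V_t\equiv1$. We perturb an equal-revenue curve, as Kleinberg and Leighton do, after lowering it away from a chosen set. Let
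$$H(b)=\frac1{4(1-b)}\ \text{ on }[0,\tfrac12],\qquad H(b)=\frac12+\frac{b-1/2}4\ \text{ on }[\tfrac12,1).$$
For a nonempty closed set $\Pi\subset[0,1/2]$, put $F_0=H-\frac18\operatorname{dist}(\cdot,\Pi)$ on $[0,1)$, and $F_0(1)=1$. We have $(1-b)H(b)\le\frac14-\frac14(b-\frac12)_+$. So the optimal utility under $F_0$ is $1/4$, attained on $\Pi$. Treating $b\le3/4$ and $b>3/4$ separately, the gap satisfies
$$\Delta_0(b)\ge\operatorname{dist}(b,\Pi)/32.\tag{3}$$

Let $\epsilon\le1/8$ and $n\ge2$. Consider functions $\phi_1,\dots,\phi_n:\mathbb R\to[0,1]$ such that:

- the sets $S_i=\{\phi_i>0\}$ are disjoint;
- each $\phi_i$ equals 1 somewhere on $\Pi$;
- each $\epsilon\phi_i$ is $\frac1{16}$-Lipschitz.

Put $F_i=F_0+\epsilon\phi_i$ on $[0,1)$, and $F_i(1)=1$. This distribution has density at least $1/16$ on $(0,1)$, and atoms of mass at least $1/8$ at 0 and 1. Under $F_i$, bids outside $S_i$ have gap at least $\epsilon/2$.

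Let $P_i^b$ be the law of the feedback to bid $b$ under $F_i$. For windows and flags we use the symmetric rules. These reveal, respectively, $M_t$ when $|M_t-b|\le\rho$, and the position of $M_t$ relative to $b-\rho$, $b$ and $b+\rho$. Set
$$\kappa(b)=\sum_{i=1}^n\mathrm{KL}(P_0^b,P_i^b).$$
We bound each term by $\int(dP_0^b-dP_i^b)^2/dP_i^b$. In this integral:

- **(K1)** the outcomes containing $M_t=0$ or $M_t=1$ contribute at most $8\epsilon^2$ each;
- **(K2)** any other outcome $\{x<M_t\le y\}$ contributes at most $16\epsilon^2(\phi_i(y)-\phi_i(x))^2/(y-x)$;
- **(K3)** a range $W\subset(0,1)$ on which $M_t$ is revealed contributes at most $16\epsilon^2\int_W(\phi_i')^2$.

**Lemma 10.** *A strategy has regret at least $\epsilon T/8$ under one of $F_0,\dots,F_n$ if either*

1. *$\mathbb E_0\sum_t\kappa(B_t)\le n/8$, or*
2. *for some $C_1$, $\kappa(b)\le C_1\epsilon(\epsilon+\Delta_0(b))$ for all $b$, and $16C_1T\epsilon^2\le n$.*

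**Proof.** Let $\pi_i$ be the fraction of bids in $S_i$. In case 1, the chain rule and the inequalities of Pinsker and Jensen give
$$\frac1n\sum_{i=1}^n\mathbb E_i\pi_i\le\frac1n+\Big(\frac1{2n}\mathbb E_0\sum_t\kappa(B_t)\Big)^{1/2}\le\frac34.$$
So some $F_i$ has regret at least $(\epsilon/2)(T/4)$. In case 2, either the regret under $F_0$ exceeds $\epsilon T$, or case 1 applies. ∎

## C. Arbitrary Bid Distribution

Write $s=s(\theta)$ and $N=N(\theta)$.

### C.1 Proof of Theorem 4

Let $\gamma=\min_G\Delta$. The estimates of phase $k$ have error at most $2\epsilon_k$. So a best grid point stays active, and every survivor is within $8\epsilon_k$ of it in utility. For any grid and cells, it follows that
$$\Delta(b)\le\gamma+16\epsilon_k\quad\text{for all }b\text{ active at the start of phase }k.\tag{4}$$
Here $\gamma\le\theta$ by Lemma 1, so the rounds after the last phase cost at most $17T\theta$. There are at most $L$ phases. By (2), it suffices to bound the regret of each by $O(LN/\theta)$.

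If $s=\theta$, then $N=1/\theta$ and there are at most $2N$ singleton cells. Each costs $O(L/\epsilon_k)$, as required.

Otherwise $\rho>\theta^2\ge1/T$. The mesh is then at least $\min\{\rho,\theta/2\}\ge1/(2T)$, so Lemma 3 applies. Let $r=1$ for windows and $r=m$ for flags. There are at most $2r/s\le4N$ cells, so step 1 costs $O(LN/\epsilon_k)$.

Every point lies in at most $r$ of the surveyed intervals $(a,z]$. Summing over cells,
$$\sum(p+w+\epsilon_k)\le2r+2r\epsilon_k/s\le4N(s+\epsilon_k).$$
If $s=\rho$, a sweep consists only of the active bids $a$ and $z$. By Lemma 3 and (4), the surveys cost $O(LN/\epsilon_k)$.

If $s=(\rho\theta)^{1/3}$, every bid in a survey has gap at most $17\epsilon_k+s$, by Lemma 1. Up to a constant, the surveys cost at most
$$(s+\epsilon_k)\cdot L\,\frac s\rho\cdot\frac{N(s+\epsilon_k)}{\epsilon_k^2}\le LN\,\frac s\rho\Big(\frac{2s}\theta\Big)^2=\frac{4LN}\theta.\qquad∎$$

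### C.2 Proof of Theorem 5

Take $\epsilon=c\theta$, with $c$ a small universal constant. We construct $n\ge\max\{2,N/40\}$ functions $\phi_i$ with Lipschitz constants $O(1/\theta)$, for which $\kappa\lesssim\epsilon(\epsilon+\Delta_0)$. The implied constants do not depend on $c$. Since $T\epsilon^2=c^2N$, Lemma 10 then gives regret at least $c\Psi/8$.

Suppose first that $s\le1/40$. Let
$$K=\lfloor1/(20s)\rfloor,\qquad x_k=(10k-5)s\quad(1\le k\le K),\qquad\Pi=\bigcup_k[x_k-s,x_k+s].$$
Let $\tau_k(x)$ equal 1 for $|x-x_k|\le3s$, equal 0 for $|x-x_k|\ge4s$, and be affine on the two remaining intervals. Since $\rho\le s$, at most one $\tau_k$ is not identically zero on $[b-\rho,b+\rho]$. It is constant there unless $\operatorname{dist}(b,\Pi)\ge s$.

*Windows, and flags with $\rho\le\theta$.* Take $\phi_k=\tau_k$. A flag is a function of the window feedback, so in both cases (K1) and (K3) give
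$$\kappa(b)\le16\epsilon^2+\frac{32\rho\epsilon^2}{s^2}\,\mathbb 1\{\operatorname{dist}(b,\Pi)\ge s\}.\tag{5}$$
As $\rho\epsilon\le s^3$, inequality (3) yields $\kappa\lesssim\epsilon(\epsilon+\Delta_0)$.

*Flags with $\rho>\theta$.* Cut $[0,\rho]$ into $m=\lceil\rho/\theta\rceil$ equal intervals. Let $\chi_j$ be the symmetric tent of height 1 on the $j$th interval, zero on the others, extended with period $\rho$. Use the $n=Km$ functions $\tau_k\chi_j$. Their Lipschitz constants are at most $1/s+2m/\rho\le5/\theta$. Each reaches 1 on $\Pi$, because $2s\ge\rho$.

Each $\chi_j$ takes the same value at $b-\rho$, $b$ and $b+\rho$, and this value is nonzero for at most one $j$. Thus at most one alternative changes the law of the feedback. Its increments between consecutive thresholds are at most $\rho/s$ in absolute value, and vanish unless $\operatorname{dist}(b,\Pi)\ge s$. Now (K1) and (K2) give (5) again.

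Suppose finally that $s>1/40$. Build $\Pi,\tau_1,\tau_2$ with $1/40$ in place of $s$.

- For windows, and flags with $\rho\le\theta$, take $\phi_k=\tau_k$. Then (K1) and (K3) give $\kappa\lesssim\epsilon^2$ even if $M_t$ is always revealed.
- For flags with $\rho>\theta$, we have $s\le\rho^{2/3}$, so $\rho\gtrsim1$. Use the functions $\tau_k\chi_j$, where the $m$ tents now have period $\rho/20$. Each still reaches 1 on $\Pi$ and is $O(1/\theta)$-Lipschitz. At most two alternatives affect a given bid, and (K1) and (K2) give $\kappa\lesssim\epsilon^2$. ∎

### C.3 Proof of Proposition 6

Use the window construction of C.2, now with $s=(Q\rho/T)^{1/5}$ and $\epsilon=c(Ts)^{-1/2}$. For large $T$ we have $\rho\le s\le1/40$ and $\epsilon\le cs$. So the construction is valid and (5) holds.

The utility under $F_0$ is 2-Lipschitz. By (3), a $Q$-cautious strategy makes at most $Q(32/s)^3$ bids at distance at least $s$ from $\Pi$, in expectation. Hence
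$$\mathbb E_0\sum_t\kappa(B_t)\lesssim\epsilon^2(T+Q\rho s^{-5})=2c^2/s.$$
For small $c$, case 1 of Lemma 10 gives regret $\gtrsim\sqrt{T/s}=Q^{-1/10}T^{19/30}$. ∎

## D. Log-Concave Bid Distribution

### D.1 SweepZoom without the guard

Let $F$ be log-concave with $U^*>0$, and let $\gamma=\min_G\Delta$. A best grid point is always retained. The endpoints of $A_{k+1}$ have gap at most $\gamma+4\epsilon_k$. By unimodality, every bid in the convex hull of $A_k$ has gap at most $\gamma+8\epsilon_k$. The regret is therefore at most $T\gamma+8\Sigma$.

Put $\eta=\max\{\gamma,(L^2/(U^*T^2))^{1/3}\}$. Phases with $\epsilon_k<\eta$ add at most $T\eta$ to $\Sigma$. There are at most $L$ other phases. In each of them, Lemma 2 gives $p,w\le12\sqrt{\epsilon_k/U^*}$. By Lemma 3, such a phase adds to $\Sigma$ at most a constant times
$$L\Big(1+\frac w\rho\Big)\frac{p+w+\epsilon_k}{\epsilon_k}\lesssim\frac L{\sqrt{U^*\epsilon_k}}+\frac L{U^*\rho}.$$
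Summing over phases,
$$\Sigma\lesssim T\eta+\frac L{\sqrt{U^*\eta}}+\frac{L^2}{U^*\rho}\lesssim X+T\gamma,\qquad\text{and so}\qquad R_T\lesssim X+T\gamma.\tag{6}$$

### D.2 Proof of Theorem 7

Here $\gamma\le1/T$. Let $F$ first be arbitrary. A best grid point is still always retained. Until (a) occurs, every point of $A_k$ has gap at most $1/T+12\epsilon_k$. Lemma 1, applied to neighboring grid points, bounds the gap of every submitted bid by $2/T+12\epsilon_k$. By (b), the regret before any switch is $O(L^2\Psi_{\rm win})$. Theorem 4 gives the same bound afterwards.

Now let $F$ be log-concave with $U^*>0$. If $b$ lies between the endpoints $b_1,b_2$ of $A_{k+1}$, unimodality gives
$$\hat I(b)\ge\min\{\hat I(b_1),\hat I(b_2)\}-2\epsilon_k\ge\max\hat I-4\epsilon_k.$$
So (a) never occurs. By (6), the regret before any switch is $O(X)$. If (b) occurs, then $L^2\Psi_{\rm win}<\Sigma\lesssim X$, so the run of SweepElim also costs $O(X)$. ∎

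### D.3 Proof of Theorem 8

**Upper bounds.** In this part, constants may depend on $u$ and $\Lambda$. Rounding $b^*$ up shows that
$$\min_{G_g}\Delta\le\max\{\Lambda,u^{-2}\}\,g^2.$$
The term $u^{-2}$ covers the case where the rounded bid exceeds 1, which forces $g>1-b^*\ge u$.

For windows, Theorem 7 gives $O(L^2(T^{1/3}+1/\rho))$. For flags with $\rho\ge1/T$, run unguarded SweepZoom on $G_\rho$. Since $T^{1/3}\le T\rho^2+1/\rho$, inequality (6) gives $O(L^2(T\rho^2+1/\rho))$.

It remains to obtain $O(L\sqrt T)$ from wins and losses alone. Following the discretization of Kleinberg and Leighton, run SweepElim with mesh $T^{-1/4}$, singleton cells and $\theta=T^{-1/2}$. By (4) and Lemma 2, phase $k$ has $O(T^{1/4}\sqrt{\epsilon_k})$ active bids, each costing $O(L/\epsilon_k)$. The phases sum to $O(L\sqrt T)$, and the remaining rounds cost $O(\sqrt T)$.

**Lower bounds.** Take $V_t\equiv1$. Fix a smooth function $\zeta$ supported in $[-1/4,1/4]$, with $\zeta(0)=1$. For $0<h\le y\le1$ and a small universal $\lambda>0$, let
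$$F_\pm(b)=b\pm\xi(b),\qquad\xi(b)=\lambda h^2\sin\Big(\frac{2\pi(b-1/2)}h\Big)\,\zeta\Big(\frac{b-1/2}y\Big).$$
Then $|\xi|\lesssim\lambda h^2$, $|\xi'|\lesssim\lambda h$ and $|\xi''|\lesssim\lambda$. For small $\lambda$, it follows that
$$F_\pm'\in[\tfrac12,\tfrac32],\qquad F_\pm F_\pm''<(F_\pm')^2,\qquad U_\pm''\in[-3,-1].$$
Also $U_\pm(1/2)=1/4$, so both instances are regular.

We have $U_\pm'(1/2)=\pm\pi\lambda h$. So bids $b\le1/2$ under $F_+$, and bids $b\ge1/2$ under $F_-$, have gap at least $(\pi\lambda h)^2/6$. Suppose that, for every bid, the divergence between the two feedback laws is at most $1/(2T)$. By Pinsker's inequality, the two histories are then within total variation $1/2$. Hence one of the two regrets is $\gtrsim Th^2$.

We again bound the divergence by $\chi^2$. The two outer outcomes contribute $O(\lambda^2h^4)$, since $\xi$ is supported in $[1/4,3/4]$.

*Windows.* Take $y=h$. The revealed range contributes $O(\lambda^2h^2\min\{\rho,h\})$. Choose $h$ by
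$$Th^2=\min\{\sqrt T,\max\{T^{1/3},1/\rho\}\}.$$
Then $Th^4\le1$ and $Th^2\min\{\rho,h\}\le1$, so the divergence is $O(\lambda^2/T)$. This proves the bound $\Phi_{\rm win}$, which also applies to flags.

*Flags.* Take $y=1$ and $h=\rho/\lceil\rho T^{1/4}\rceil$, so that $\frac12\min\{\rho,T^{-1/4}\}\le h\le T^{-1/4}$. The sine is now $\rho$-periodic, whence $|\xi(x+\rho)-\xi(x)|\lesssim\lambda h^2\rho$. An inner outcome whose probability changes has an endpoint in $[1/4,3/4]$, and thus probability $\gtrsim\rho$. The divergence is $O(\lambda^2h^4)=O(\lambda^2/T)$, which gives regret $\gtrsim\min\{T\rho^2,\sqrt T\}$. Together with the previous bound, this proves $\Phi_{\rm flag}$. ∎

## E. Rounded Margins

**Lower bound of Theorem 9.** Let $J=|\mathcal D|$ and $s=T^{-1/5}$. If $32sJ^2>1$, then $T^{3/5}/J\le6\sqrt T$. The claim then follows from Theorem 5 for the symmetric window of radius 1, which always reveals $M_t$.

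Otherwise, choose a maximal family $x_1,\dots,x_n\in[0,1/2]$ such that the sets $x_i+\mathcal D$ are at mutual distance at least $4s$. Each point excludes a set of measure at most $8sJ^2$, so $n\ge1/(16sJ^2)\ge2$. Apply Appendix B with
$$\Pi=\{x_1,\dots,x_n\},\qquad\epsilon=\frac{cs^2}J,\qquad\phi_i(x)=\min\Big\{1,\Big(2-\frac{\operatorname{dist}(x,x_i+\mathcal D)}s\Big)_+\Big\}.$$
If $|b-x_i|\le s$, then $\phi_i=1$ on all of $b+\mathcal D$, and the other functions vanish there. Only (K1) contributes to $\kappa(b)$.

For any other bid, each outer outcome is affected by at most one alternative. Each of the at most $J-1$ inner outcomes is affected by at most two, and (K2) bounds each such contribution by $16\epsilon^2/s$. Using (3),
$$\kappa(b)\le16\epsilon^2+\frac{32J\epsilon^2}s\,\mathbb 1\{\operatorname{dist}(b,\Pi)>s\}\lesssim\epsilon(\epsilon+\Delta_0(b)).$$
Moreover $T\epsilon^2=c^2/(sJ^2)\le16c^2n$. For small $c$, Lemma 10 gives regret at least $cT^{3/5}/(8J)$.

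**Upper bound of Theorem 9.** Let $s$ be the power of two in $[T^{-1/5},2T^{-1/5})$, and put $\theta=s^2$ and $\ell=\lceil\log_2T\rceil$. Run SweepElim on $G_\theta$, cut by the intervals $[is,(i+1)s)$, with step 2 modified as follows.

Let $a$ and $z$ be the extreme active bids of a cell. For each $b=a+i\theta\in(a,z]$, put $b^-=b-2^\nu\theta$, where $2^\nu$ is the largest power of two dividing $i$. Survey the pair $\{b^-,b\}$ with accuracy $\epsilon_k/\ell$, using the flag of radius $2^\nu\theta\in\mathcal D$.

Iterating $b\mapsto b^-$ reaches $a$ in at most $\ell$ steps. Adding the estimates along this chain gives $\hat I(b)$ with error at most $\epsilon_k$. Thus (4) still holds, with $\gamma\le\theta$.

A phase involves at most $1/\theta$ pairs. Pairs with the same $\nu$ span disjoint intervals $(b^-,b]$, so $\sum(p+w)\le2\ell$. By Lemma 3, the surveys of phase $k$ use
$$O\Big(\frac{L\ell^2(\ell+\epsilon_k/\theta)}{\epsilon_k^2}\Big)=O\Big(\frac{L^4}{\theta\epsilon_k}\Big)$$
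rounds. Each has gap $O(\epsilon_k+s)$ by Lemma 1, so together they cost $O(L^4s/\theta^2)=O(L^4s^{-3})$. Step 1 costs $O(L/(s\epsilon_k))=O(Ls^{-3})$.

There are at most $L$ phases, and the remaining rounds cost $O(Ts^2)$. The total is $O(L^5T^{3/5})$. ∎
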